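# A SHORT PROOF OF RUPPERT'S REPRESENTATION THEOREM FOR GENERALIZED ROBBINS-MONRO PROCESSES

Claude

*Autonomous unpublished manuscript*

Running title: Representation of Robbins-Monro Processes

## Summary

Ruppert showed that a consistent Robbins-Monro process with step sizes $1/n$ and random regression functions is almost surely a weighted sum of its errors, up to a small remainder. He assumed a mean slope matrix whose eigenvalues have real parts above $1/2$, a linearization error of order $1+\delta$, and certain almost sure averaging conditions and second-moment maximal inequalities. We give a short, self-contained proof under the same assumptions. It uses summation by parts, one bisection estimate, and Gronwall's inequality, and it yields an explicit exponent for the remainder.

## 1. Introduction.

The procedure of Robbins and Monro (1951) locates the root of a fixed function from noisy evaluations. In recursive estimation the function typically changes at each step and is itself random, as in the nonlinear regression estimates of Albert and Gardner (1967). The resulting generalized Robbins-Monro processes have the form

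$$\tilde\theta_{n+1}=\tilde\theta_n-n^{-1}\bigl(M_n(\tilde\theta_n)+W_n\bigr),$$

where $M_n(x)$ is close to $A_n(x-\theta)$ near the target $\theta$, and the random matrices $A_n$ fluctuate about a fixed matrix $A$. Ruppert (c. 1981, Theorem 3.1), cited below as [R], proved under assumptions A1 to A7 of Section 2 that, almost surely,

$$n^{1/2}(\tilde\theta_{n+1}-\theta)=-n^{-1/2}\sum_{k=1}^n (k/n)^{A-I}W_k+O(n^{-\varepsilon}) \tag{1.1}$$

for some $\varepsilon>0$.

For a fixed regression function, approximations of this kind are due to Kersting (1977) and Ruppert (1982); see also Zhang (2016). Kouritzin (1996) and Berger (1997) obtained almost sure invariance principles for linear recursions with random matrices. Englund, Holst and Ruppert (1989) gave a related representation for mixing sequences. We have not seen their proof, so our comparison is with [R].

The proof in [R] has three stages. A preliminary rate is obtained from an induction over blocks in an adapted norm, together with a lemma of Derman and Sacks. The representation theorem of Ruppert (1982) is then invoked. Finally, $A$ is put in canonical form, and a second system of blocks is used to dispose of the terms $(A_k-A)(\tilde\theta_k-\theta)$.

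We replace all three stages by one observation. After a summation by parts, the only part of $\sum(A_k-A)(\tilde\theta_k-\theta)$ that cannot be bounded term by term is

$$F_n=\sum_{1\le j\le k\le n}(A_j-A)\,k^{-1}W_k .$$

The iterates do not appear explicitly in $F_n$, and halving the range of summation shows that it grows more slowly than every power of $n$. The rest of the proof is pathwise. A single estimate, used twice, gives first the preliminary rate and then (1.1).

The tools are all old. The bisection goes back to Rademacher and Menshov, and Lyons and Yang (2013, inequality (23)) use it for iterated sums in essentially the form needed here. Lemma 3.1 is a standard Abel summation; compare Zhang (2016, equation (2.18)). Summing by parts to remove a rapidly varying coefficient is a familiar device in averaging theory, and the plan of finding a rate before estimating the remainder is that of [R]. Our contribution is the reduction to $F_n$, the shorter proof that results, and the explicit range of $\varepsilon$.

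## 2. Notation and assumptions.

Vectors lie in $\mathbb R^p$, matrices are $p\times p$, and $\|\cdot\|$ is the Euclidean norm for both. Relations between random variables hold almost surely. The constants implied by $O(\cdot)$ may depend on the sample point, as may $K$, a finite constant that can change from line to line.

Put $t^A=\exp((\log t)A)$ for $t>0$, and $0^A=0$. Let $\lambda$ be the smallest real part of an eigenvalue of $A$. The entries of $t^A$ are linear combinations of functions $t^z(\log t)^j$, with $z$ an eigenvalue of $A$. Hence for each $\mu<\lambda$,

$$\|t^A\|\le Kt^{\mu},\qquad 0<t\le 1. \tag{2.1}$$

We write $\kappa_n=A_n-A$ and $S_n=\kappa_1+\dots+\kappa_n$, so that $F_n=\sum_{k\le n}k^{-1}S_kW_k$.

The assumptions below are those of [R], with the same labels. The constants $C_1,C_2,C_3$ are nonrandom.

**A1.** The maps $M_n:\mathbb R^p\times\Omega\to\mathbb R^p$ are jointly measurable. There are random matrices $A_n$, random variables $B_n\ge0$, and a Borel function $v\ge 0$ with $v(x)=o(\|x-\theta\|)$ as $x\to\theta$, such that
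$$\|M_n(x)-A_n(x-\theta)\|\le B_nv(x)\quad\text{for all $x$ and $n$.}$$

**A2.** $\tilde\theta_{n+1}=\tilde\theta_n-n^{-1}(M_n(\tilde\theta_n)+W_n)$ for random vectors $W_n$.

**A3.** $\tilde\theta_n\to\theta$.

**A4.** $\lambda>1/2$, the series $\sum k^{-1}\kappa_k$ converges, and
$$\lim_{m\to\infty}\sup_{n\ge m}\sum_{k=m}^nk^{-1}(\|\kappa_k\|-C_1)\le0 .$$

**A5.** $\sup_nE(\|A_n\|^2+B_n^2)<\infty$, the series $\sum k^{-1/2-\eta}W_k$ converges for every $\eta>0$, and
$$\lim_{m\to\infty}\sup_{n\ge m}\sum_{k=m}^nk^{-1}(B_k-C_2)\le0 .$$

**A6.** Whenever $n>m$, $\alpha$ is real, and $\|Q_i\|\le1$,
$$E\max_{m\le k\le n}\Bigl\|\sum_{i=m}^k i^\alpha Q_i\kappa_i\Bigr\|^2\le C_3\sum_{i=m}^ni^{2\alpha},\qquad E\max_{m\le k\le n}\Bigl\|\sum_{i=m}^k i^{-1}W_i\Bigr\|^2\le C_3\sum_{i=m}^ni^{-2}.$$

**A7.** For some $\delta>0$, $v(x)$ is at most a constant times $\|x-\theta\|^{1+\delta}$ in a neighborhood of $\theta$. (In [R] this is written with $\theta=0$.)

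REMARKS. Apart from $\lambda>1/2$, we need only three consequences of A4 to A6. The displayed conditions in A4 and A5 give

$$\sum_{k\le n}k^{-1}(\|A_k\|+B_k)=O(\log n). \tag{2.2}$$

Kronecker's lemma and A5 give

$$\sum_{k\le n}W_k=O(n^{1/2+\eta})\quad\text{for every }\eta>0. \tag{2.3}$$

Finally, take $\alpha=0$ and $Q_i=p^{-1/2}I$ in A6, and put $C=2pC_3$. For every set $J=\{m,\dots,m+L-1\}$ with $L\ge1$,

$$E\max_{k\in J}\Bigl\|\sum_{i=m}^k\kappa_i\Bigr\|^2\le CL,\qquad E\max_{k\in J}\Bigl\|\sum_{i=m}^ki^{-1}W_i\Bigr\|^2\le \frac{CL}{m^2}. \tag{2.4}$$

(For $L=1$, use A6 with $n=m+1$.)

## 3. Main results.

For a sequence $e=(e_k)$ of vectors, define

$$T_n(e)=\sum_{k=1}^nk^{-1}(k/n)^Ae_k=n^{-1}\sum_{k=1}^n(k/n)^{A-I}e_k .$$

**LEMMA 3.1.** *If $c<\lambda$ and $\sum_{k\le n}e_k=O(n^{1-c})$, then $T_n(e)=O(n^{-c})$.*

PROOF. Let $G(s)=\sum_{k\le s}e_k$, so that $\|G(s)\|\le Ks^{1-c}$ for all $s>0$. Since $(k/n)^{A-I}=I-(A-I)\int_{k/n}^1t^{A-2I}\,dt$,

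$$nT_n(e)=G(n)-(A-I)\int_0^1t^{A-2I}G(nt)\,dt .$$

By (2.1) with $c<\mu<\lambda$, the integral has norm at most $Kn^{1-c}\int_0^1t^{\mu-c-1}dt=O(n^{1-c})$. □

**LEMMA 3.2.** *Under* A6, *$S_n=O(n^{1/2+\eta})$ and $F_n=O(n^\eta)$ for every $\eta>0$.*

PROOF. For a finite set $J$ of consecutive positive integers, let

$$\Phi(J)=\max_{n\in J}\Bigl\|\sum_{j,k\in J,\ j\le k\le n}\kappa_j\,k^{-1}W_k\Bigr\|,\qquad h(J)=\sum_{k\in J}k^{-1}.$$

We show by induction on $s$ that

$$E\Phi(J)\le C(s+1)h(J)\quad\text{if $J$ has $2^s$ elements.} \tag{3.1}$$

For $s=0$ this follows from (2.4) and the Cauchy-Schwarz inequality. For $s\ge1$, split $J$ into a left half $J_1$ and a right half $J_2$, each with $L$ elements, and let $m=\min J_2$. The terms with $j\in J_1$ and $k\in J_2$ factor, so

$$\Phi(J)\le\Phi(J_1)+\Phi(J_2)+\Bigl\|\sum_{j\in J_1}\kappa_j\Bigr\|\,\max_{n\in J_2}\Bigl\|\sum_{k=m}^nk^{-1}W_k\Bigr\| .$$

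By (2.4) and Cauchy-Schwarz, the last term has expectation at most $CL/m\le Ch(J_1)\le Ch(J)$. By induction, the other two together have expectation at most $Cs\,h(J)$. This proves (3.1).

Taking $J=\{1,\dots,2^s\}$ in (3.1) and (2.4) gives

$$E\max_{n\le2^s}\|F_n\|\le C(s+1)^2,\qquad E\max_{n\le2^s}\|S_n\|\le C^{1/2}2^{s/2}.$$

Therefore the series $\sum_s2^{-s\eta}\max_{n\le2^s}\bigl(\|F_n\|+2^{-s/2}\|S_n\|\bigr)$ has finite expectation, and its terms are almost surely bounded. Now choose $s$ with $2^{s-1}<n\le2^s$. □

**THEOREM 3.1.** *Under* A1 *to* A7, *the representation*

$$n^{1/2}(\tilde\theta_{n+1}-\theta)=-n^{-1/2}\sum_{k=1}^n(k/n)^{A-I}W_k+O(n^{-\varepsilon})$$

*holds almost surely whenever $0<\varepsilon<\min\{\lambda-\tfrac12,\ \tfrac\delta2,\ \tfrac12\}$.*

PROOF. We may assume $\delta\le1$. Put $x_k=\tilde\theta_k-\theta$, and fix a sample point at which A1 to A3, (2.2), (2.3) and the conclusions of Lemma 3.2 hold. All but finitely many $\tilde\theta_k$ lie in the neighborhood of A7, and the others differ from $\theta$. So for all $k$,

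$$\|M_k(\tilde\theta_k)-A_kx_k\|\le KB_k\|x_k\|^{1+\delta},\qquad \|M_k(\tilde\theta_k)\|\le K(\|A_k\|+B_k)\|x_k\|. \tag{3.2}$$

*Two identities.* Define

$$r_k=M_k(\tilde\theta_k)-A_kx_k+k\bigl[(1-k^{-1})^A-I+k^{-1}A\bigr]x_k .$$

The matrix in brackets is $O(k^{-2})$ by Taylor's formula, so

$$\|r_k\|\le Kb_k\|x_k\|,\qquad\text{where } b_k=B_k\|x_k\|^\delta+k^{-1}. \tag{3.3}$$

Now A2 reads $x_{k+1}=(1-k^{-1})^Ax_k-k^{-1}(W_k+\kappa_kx_k+r_k)$. Multiply by $(k/n)^A$ and sum over $k\le n$. The sum telescopes to

$$x_{n+1}=-T_n(W)-T_n(\kappa x)-T_n(r), \tag{3.4}$$

where $\kappa x$ is the sequence $(\kappa_kx_k)$.

Next, with $S_0=0$, we have $\kappa_kx_k=S_kx_{k+1}-S_{k-1}x_k-S_k(x_{k+1}-x_k)$. Summing and using A2 gives

$$\sum_{k\le n}\kappa_kx_k=S_nx_{n+1}+F_n+\sum_{k\le n}k^{-1}S_kM_k(\tilde\theta_k). \tag{3.5}$$

Suppose that $x_n=O(n^{-a})$ with $0\le a<1/2$, and let $\eta>0$. By Lemma 3.2, the first two terms on the right of (3.5) are $O(n^{1/2-a+\eta})$. By Lemma 3.2, (3.2) and (2.2), the third has norm at most

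$$Kn^{1/2-a+\eta/2}\sum_{k\le n}k^{-1}(\|A_k\|+B_k)=O(n^{1/2-a+\eta}).$$

Thus, for $0\le a<1/2$,

$$x_n=O(n^{-a})\quad\Longrightarrow\quad\sum_{k\le n}\kappa_kx_k=O(n^{1/2-a+\eta})\ \text{ for every }\eta>0. \tag{3.6}$$

*The rate.* Fix $c\in(0,1/2)$. By A3 we may use (3.6) with $a=0$. Together with (2.3) and Lemma 3.1, this gives $T_n(W)+T_n(\kappa x)=O(n^{-c})$. Bound $T_n(r)$ term by term, using (3.3) and (2.1) with $\mu=c$. Then (3.4) shows that $y_k=k^c\|x_k\|$ satisfies

$$y_{n+1}\le K+K\sum_{k\le n}k^{-1}b_ky_k,\qquad n\ge0 .$$

Calling the right side $z_n$, we have $z_n\le(1+Kn^{-1}b_n)z_{n-1}$. Hence

$$y_{n+1}\le K\exp\Bigl(K\sum_{k\le n}k^{-1}b_k\Bigr),$$

which is Gronwall's inequality. The sum in the exponent is $o(\log n)$, by (2.2) and because $x_k\to0$. Since $c<1/2$ was arbitrary, $x_n=O(n^{-a})$ for every $a<1/2$.

*The remainder.* Since $\varepsilon<\delta/2$, we can choose $a\in(0,1/2)$ with $a(1+\delta)>1/2+\varepsilon$. Then $a>\varepsilon$ and $a(1+\delta)<1$, because $\delta\le1$. By (3.6), $\sum_{k\le n}\kappa_kx_k=O(n^{1/2-\varepsilon})$. By (3.3) and (2.2),

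$$\sum_{k\le n}\|r_k\|\le Kn^{1-a(1+\delta)}\sum_{k\le n}k^{-1}B_k+K\sum_{k\le n}k^{-1}=O(n^{1/2-\varepsilon}).$$

Lemma 3.1 with $c=1/2+\varepsilon<\lambda$ now gives $T_n(\kappa x)+T_n(r)=O(n^{-1/2-\varepsilon})$. Multiplying (3.4) by $n^{1/2}$ completes the proof. □

## 4. Applications.

We give one use of the explicit exponent, and then two examples that limit any improvement of it.

APPROXIMATION BY AN UNWEIGHTED MEAN.

**COROLLARY 4.1.** *Assume* A1 *to* A7 *with $\delta=1$ and $\lambda\ge1$, and suppose that the first $q$ rows of $A$ are those of $I$. Then for every $\eta>0$, the first $q$ coordinates of*

$$\tilde\theta_{n+1}-\theta+n^{-1}\sum_{k=1}^nW_k$$

*are $O(n^{-1+\eta})$.*

PROOF. Every positive power of $A-I$ vanishes in its first $q$ rows, so $t^{A-I}$ agrees with $I$ in those rows. Theorem 3.1 applies with any $\varepsilon\in(0,1/2)$. □

This form of $A$ and value of $\delta$ occur in both examples of [R, Section 4], namely robust autoregression with the optimal gain matrix and recursive nonlinear regression. Whenever A1 to A7 hold for those procedures, the unspecified exponent in [R] can therefore be taken arbitrarily close to $1/2$.

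LIMITS ON THE EXPONENT.

Neither $\lambda-1/2$ nor $\delta/2$ can in general be replaced by a larger number in Theorem 3.1. Both examples are deterministic, with $p=1$ and $\theta=0$.

First let $M_n(x)=\lambda x$ with $1/2<\lambda<1$, and take $A_n=A=\lambda$, $B_n=0$, $v=0$, $W_n=0$ and $\tilde\theta_1=1$. Then A1 to A7 hold with any $\delta$, and $\tilde\theta_{n+1}=\prod_{k\le n}(1-\lambda/k)$. The remainder in (1.1) has exact order $n^{-(\lambda-1/2)}$.

Next let $0<\delta\le1$ and $M_n(x)=x+|x|^{1+\delta}$, with $A_n=A=B_n=1$ and $v(x)=|x|^{1+\delta}$. The sequence $\tilde\theta_1=0$, $\tilde\theta_{n+1}=n^{-1/2}$ satisfies A2 with

$$W_n=(n-1)^{1/2}-n^{1/2}-|\tilde\theta_n|^{1+\delta}=O(n^{-1/2}).$$

Assumption A6 holds because

$$\Bigl(\sum_{i=m}^ni^{-3/2}\Bigr)^2\le K\bigl(m^{-1/2}-(n+1)^{-1/2}\bigr)^2\le K\bigl(m^{-1}-(n+1)^{-1}\bigr)\le K\sum_{i=m}^ni^{-2},$$

and the other assumptions are immediate. The remainder in (1.1) equals $-n^{-1/2}\sum_{k\le n}|\tilde\theta_k|^{1+\delta}$. Its exact order is $n^{-\delta/2}$ if $\delta<1$, and $n^{-1/2}\log n$ if $\delta=1$. In particular, $\eta=0$ is not allowed in Corollary 4.1.
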